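# A One-Inequality Proof of Set-Preserving Calibration from Conformal P-Values to E-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal p-value can be turned into an exact, strictly positive e-value that produces the same prediction set. Alami, Zakharia and Ben Taieb (2026) showed that a normalized sigmoid achieves this, and found its slope by analyzing the mean as the slope tends to zero and to infinity. We prove their theorem at full strength with a single algebraic inequality in place of that analysis. If $t$ is the part of the miscoverage level that the conformal test leaves unused, the identity $(1+t)/(1+1/t)=t$ puts an explicit sigmoid below a two-valued variable of mean one. Continuity then finishes the proof. The same inequality bounds the exact slope and gives a valid set-preserving calibrator in closed form.

---

Conformal prediction (CP) builds prediction sets with finite-sample coverage by thresholding a rank-based p-value (Vovk et al., 2005). When several models or data splits are combined, e-values are more convenient, because their average is valid under any dependence (Vovk and Wang, 2021). It is therefore useful to pass from the conformal p-value to an e-value without enlarging the prediction set.

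The main theorem of Alami et al. (2026, Theorem 2.6) does this with a sigmoid, which they call a *P2E calibrator*. The substance of the theorem is that some slope makes the mean of the calibrated variable exactly one. Their proof, the only one we know, is already short. It computes the limit of the mean at small slopes, computes the limit at large slopes term by term, evaluates the latter by counting grid points, and applies the intermediate value theorem. We keep the last step and replace the others with one comparison at a finite slope.

This note makes two contributions:

1. We prove the theorem from one pointwise inequality, with no asymptotic analysis and no differentiation.
2. From the same inequality, we read off an explicit interval containing an exact slope, and a valid calibrator that needs no root finding.

## 1. Background and notations

Fix a calibration size $n\ge1$ and a miscoverage level $\alpha\in(0,1)$.

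### 1.1 Conformal Prediction with p-values

Let $S_1,\dots,S_n$ be the calibration scores, and let $S(y)$ be the score of the test input with candidate response $y$. The conformal p-value and its prediction set are

$$
P_n(y)=\frac{1+\sum_{i=1}^n\mathbf 1\{S_i\ge S(y)\}}{n+1},
\qquad
\mathcal C^{\mathbf{pv}}=\{y:P_n(y)>\alpha\}.
$$

Write $P_n:=P_n(Y_{n+1})$ for the value at the true response. As in Alami et al. (2026), the $n+1$ scores are exchangeable and almost surely distinct. Thus $P_n$ is uniform on the grid $\{1/(n+1),\dots,1\}$, and $\mathbb P(P_n\le\alpha)\le\alpha$.

### 1.2 Conformal Prediction with e-values

An *e-variable* is a nonnegative random variable with mean at most one. It is *exact* if its mean equals one. If $F(P_n)$ is an e-variable, then by Markov's inequality

$$
\mathcal C^{\mathbf{ev}}=\{y:F(P_n(y))<1/\alpha\}
$$

has coverage at least $1-\alpha$. We call $F$ *set-preserving* if $\mathcal C^{\mathbf{ev}}=\mathcal C^{\mathbf{pv}}$ for every score. The basic example is the all-or-nothing calibrator

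$$
F_{\mathrm{AoN}}(p):=\frac1\alpha\,\mathbf 1\{p\le\alpha\}.
$$

**Definition 1.1** (Alami et al., 2026). The class $\mathcal E_{n,\alpha}$ of *P2E calibrators* consists of the functions $F=f/(\alpha f(\alpha))$ such that $f:[0,1]\to(0,\infty)$ is strictly decreasing and $\mathbb E[F(P_n)]=1$.

## 2. The P2E calibrator from one inequality

This section describes the comparison and states the results. The proofs are in Appendix A.

### 2.1 The level left unused by the conformal test

Suppose that $\alpha(n+1)$ is not an integer. Define the first grid point above $\alpha$ and the unused level by

$$
\beta:=\frac{\lceil\alpha(n+1)\rceil}{n+1},
\qquad
t:=\alpha-\mathbb P(P_n\le\alpha).
$$

The probability here is at most $\alpha$ and, unlike $\alpha$, is a multiple of $1/(n+1)$. Hence $0<t<1$.

By the definition of $t$, the two-valued variable $F_{\mathrm{AoN}}(P_n)+t/\alpha$ has mean one. Any nonnegative variable below it is therefore an e-variable, and we never need to evaluate the mean of a nonconstant sigmoid.

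### 2.2 The sigmoid calibrator

For $s\in(\alpha,\beta)$ and $C\ge0$, put

$$
F_C(p):=\frac1\alpha\cdot\frac{1+e^{C(\alpha-s)}}{1+e^{C(p-s)}},
\qquad
\bar C:=\frac{\log(1/t)}{\min\{s-\alpha,\ \beta-s\}}>0 .
$$

Alami et al. (2026) ask three things of a calibrator $F$:

**A.** It preserves the prediction set.

**B.** The e-variable $F(P_n)$ is exact.

**C.** It is strictly positive, smooth, and invertible onto its range.

The following is their theorem, with the bound $C\le\bar C$ added.

**Theorem 2.1.** *Suppose $\alpha(n+1)\in(1,\infty)\setminus\mathbb N$. For every $s\in(\alpha,\beta)$ there is $C\in(0,\bar C]$ such that $F_C\in\mathcal E_{n,\alpha}$. This function satisfies conditions A–C, and $F_C\ge F_{\mathrm{AoN}}$ on $[0,1]$.*

The proof rests on the inequality

$$
\alpha F_{\bar C}(P_n)\ \le\ \mathbf 1\{P_n\le\alpha\}+t. \tag{$\star$}
$$

Since $(\star)$ concerns an explicit slope, that slope can also be used directly.

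**Proposition 2.2.** *Under the same assumptions, $F_{\bar C}$ satisfies conditions A and C, dominates $F_{\mathrm{AoN}}$, and obeys*

$$
1-\frac1{\alpha(n+1)}\ <\ \mathbb E[F_{\bar C}(P_n)]\ \le\ 1 .
$$

## 3. Related Work

The general theory of p-to-e calibration is developed by Vovk and Wang (2021); see Ramdas and Wang (2024) for a book-length account. The all-or-nothing e-variable is discussed by Grünwald (2022). For p-values on a grid, Fischer and Ramdas (2024, Appendix B) characterize admissible calibrators by the condition that their grid average is one. Spending unused level to enlarge an e-value is the idea behind boosting (Wang and Ramdas, 2022). Making an e-variable exact by adding a constant, as in Section 2.1, is folklore.

The closest work is Alami et al. (2026). The sigmoid family, the existence theorem, and the use of the intermediate value theorem in the slope are theirs. What we add is $(\star)$, which makes the limit computations of their Appendix B.3 unnecessary and yields $\bar C$. We also read the remaining properties directly from monotonicity, where they compute a derivative and an inverse. That second saving is only one of presentation.

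## 4. Conclusion

The existence of the sigmoid P2E calibrator follows from one comparison with a shifted all-or-nothing e-variable, together with continuity. The exact slope is still defined implicitly. It can be found by bisection on the explicit interval $[0,\bar C]$, whose right endpoint already gives a valid set-preserving calibrator.

## Impact Statement

This note simplifies the justification of an existing method for uncertainty quantification. Its guarantees depend on exchangeability, which should be assessed in each application.

## References

Alami, N., Zakharia, J., and Ben Taieb, S. Set-preserving calibration from conformal p-values to e-values. *ICML*, 2026. arXiv:2606.03600.

Fischer, L. and Ramdas, A. Sequential Monte-Carlo testing by betting. arXiv:2401.07365, 2024.

Grünwald, P. Beyond Neyman–Pearson: e-values enable hypothesis testing with a data-driven alpha. arXiv:2205.00901, 2022.

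Ramdas, A. and Wang, R. Hypothesis testing with e-values. arXiv:2410.23614, 2024.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Vovk, V. and Wang, R. E-values: Calibration, combination and applications. *Annals of Statistics*, 49(3):1736–1754, 2021.

Wang, R. and Ramdas, A. False discovery rate control with e-values. *Journal of the Royal Statistical Society, Series B*, 84(3):822–852, 2022.

## A. Proofs of results

### A.1 Proof of Theorem 2.1

By the choice of $\bar C$, the numerator $1+e^{\bar C(\alpha-s)}$ is at most $1+t$. The denominator $1+e^{\bar C(P_n-s)}$ is always at least $1$. It is at least $1+1/t$ when $P_n>\alpha$, because then $P_n\ge\beta$. Since $(1+t)/(1+1/t)=t$, this is $(\star)$. Taking expectations gives

$$
\mathbb E[F_{\bar C}(P_n)]\ \le\ 1\ <\ \frac1\alpha=\mathbb E[F_0(P_n)] .
$$

The mean $\mathbb E[F_C(P_n)]$ is a finite sum of continuous functions of $C$. By the intermediate value theorem, it equals $1$ for some $C\in(0,\bar C]$.

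For any $C>0$, the function $F_C$ is a positive constant divided by a positive, smooth, strictly increasing function. It is therefore positive, smooth and strictly decreasing, with $F_C(\alpha)=1/\alpha$. This gives conditions A and C and the bound $F_C\ge F_{\mathrm{AoN}}$. At the slope found above, condition B holds as well, and taking $f=F_C$ in Definition 1.1 gives $F_C\in\mathcal E_{n,\alpha}$. $\qquad\blacksquare$

### A.2 Proof of Proposition 2.2

Everything except the lower bound was shown in A.1. For that bound, domination gives

$$
\mathbb E[F_{\bar C}(P_n)]\ \ge\ \mathbb E[F_{\mathrm{AoN}}(P_n)]
=\frac{\lfloor\alpha(n+1)\rfloor}{\alpha(n+1)}
\ >\ 1-\frac1{\alpha(n+1)} .\qquad\blacksquare
$$
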